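# Wasserstein GAN Nearly Matches the Best Subspace for Gaussian Data in Every Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** For centered Gaussian data and the Euclidean norm, the population Wasserstein GAN (WGAN) with a linear generator performs Principal Component Analysis (PCA): its loss equals the mean distance from the data to the best subspace. We prove a counterpart for every norm, every covariance and every dimension. With latent dimension $\lceil(1+\varepsilon)r\rceil$, the optimal linear generator has loss at most $C_\varepsilon$ times the error of the best $r$-dimensional subspace. With latent dimension $C_\varepsilon r$, the factor drops to $\sqrt2+\varepsilon$, and no constant-factor enlargement of the latent space can improve $\sqrt2$. The second bound also holds against any union of $e^r$ affine subspaces of dimension $r$, and hence against ReLU generators whose range lies in such a union. Linear PCA has no comparable guarantee: for white noise in the maximum norm on $\mathbb R^d$, at rank $\lfloor d/2\rfloor$, WGAN beats it by a factor of order $\sqrt{\log d}$.

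## I. Introduction

A generator with a small latent space cannot reproduce high-dimensional data exactly, and the training metric decides what it keeps. Cho and Suh [1] studied this choice for WGAN [2] with Gaussian data and a linear generator. They showed that under the Euclidean norm, WGAN reduces to finding the subspace closest to the data, and that it returns the PCA solution. They then asked which other architectures have this property, and in which other settings GANs are optimal.

The ground norm is a basic part of the architecture, and non-Euclidean norms are used in practice [3]. But the reduction in [1] depends on a Euclidean fact. The nearest point of a subspace is a linear function of the data, so it is Gaussian and a linear generator can produce it. In other norms the nearest point is generally not Gaussian. It is then unclear whether any low-rank Gaussian distribution comes nearly as close to the data as the best subspace does.

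We first recall that linear encoders cannot settle this question. In the maximum norm, their error can exceed that of the best subspace by an unbounded factor, even if their rank is larger by any fixed factor.

Our main result is that WGAN has no such gap. For every norm and every centered Gaussian distribution, an arbitrarily small fixed fraction of extra latent dimensions brings the optimal population loss within a constant factor of the best subspace error. A constant multiple of the latent dimension brings it within $\sqrt2+\varepsilon$. We also show that $\sqrt2$ is the exact worst-case constant in the second statement. The generator we construct reproduces a few directions exactly and replaces the rest of the covariance by a random low-rank sketch.

The $\sqrt2+\varepsilon$ bound extends to nonlinear competitors. On Gaussian data, a ReLU generator with input dimension $k$, depth $D$ and width $N$ is matched up to this factor by a linear generator with latent dimension $O_\varepsilon(kD\log(N+1))$.

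**Related work:** The PCA solution was obtained for the quadratic Wasserstein loss by Feizi *et al.* [4], and for the first-order loss in [1]. Entropic and sliced variants are studied in [5], [6]. All of these use Euclidean costs. In approximation theory, the best subspace error and the best linear-encoder error are called the average Kolmogorov width and the average linear width. Pisier's $K$-convexity estimate [7] bounds their ratio by a logarithm; see also Creutzig [8]. An unbounded gap in the maximum norm is known from Maiorov [9] and Maiorov and Wasilkowski [10]. To our knowledge, the only earlier bound on the WGAN loss for all norms goes through the linear width and so loses an unbounded factor. Our $\sqrt2$ resembles the factor of two in mean squared error that Blau and Michaeli [11] found for perfect perceptual quality.

The proof borrows several techniques. Lemma 2 uses a Lewis-type determinant problem, a fixed point as in Pisier's regular $M$-ellipsoids, and the polynomial proof of the $K$-convexity estimate; see [7] for this background. Lemma 3 uses Lasry–Lions regularization [12] and doubling of variables [13]. Its potential is inspired by the regularized maxima of discrepancy theory [14].

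## II. GAN Architecture

Fix any norm $\|\cdot\|$ on $\mathbb R^d$. The data is $Y\sim\mathcal N(0,K_Y)$, the latent signal is $X\sim\mathcal N(0,I_r)$, and the generator is a matrix $G\in\mathbb R^{d\times r}$. The loss is
$$W(\mathbb P_Y,\mathbb P_{\tilde Y})=\min_{\text{couplings}}\mathbb E\|Y-\tilde Y\|.$$
Equivalently, the discriminator ranges over all functions that are 1-Lipschitz for $\|\cdot\|$. For $r\ge1$, with distances measured in $\|\cdot\|$, define
$$\mathsf W_r=\inf_{G\in\mathbb R^{d\times r}}W(\mathbb P_Y,\mathbb P_{GX}),\qquad \mathsf L_r=\inf_{\operatorname{rank}A\le r}\mathbb E\|Y-AY\|,$$
$$\mathsf S_r=\inf_{\dim S\le r}\mathbb E\operatorname{dist}(Y,S),\qquad \mathsf U_r=\inf_M\mathbb E\operatorname{dist}(Y,M).$$
Here $S$ is a linear subspace, and $M$ is a union of at most $e^r$ affine subspaces of dimension at most $r$. Clearly
$$\mathsf U_r\le\mathsf S_r\le\mathsf W_r\le\mathsf L_r.$$
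For the Euclidean norm, the last three coincide [1, Lemma 1].

We write $|\cdot|$ for the Euclidean norm, $B$ for its unit ball, and $g$ for a standard Gaussian vector. For a compact set $V$, let $h_V(y)=\max_{t\in V}\langle t,y\rangle$ and $w(V)=\mathbb E h_V(g)$. The dual unit ball is $T$, so $\|\cdot\|=h_T$. The letters $c,C$ denote positive universal constants that may change between occurrences.

We use two elementary facts. First, if $f_1,\dots,f_N$ are $R$-Lipschitz for $|\cdot|$, Gaussian concentration gives
$$\mathbb E\max_i\big(f_i(g)-\mathbb Ef_i(g)\big)\le R\sqrt{2\log N}.\tag{1}$$
Second, if $u(g)$ takes values in a symmetric convex body $V$, then for every $R>0$,
$$\mathbb E\langle u,g\rangle\le\big(1+2\|u\|_{L^2}/R\big)\,w(V\cap RB),\tag{2}$$
where $\|u\|_{L^2}^2=\mathbb E|u|^2$. Indeed, with $h=h_{V\cap RB}$ we have $\langle u,g\rangle\le(1+|u|/R)h(g)$. The Poincaré inequality gives $\operatorname{Var}h\le\operatorname{Lip}(h)^2\le\frac\pi2(\mathbb Eh)^2$, so (2) follows from Cauchy–Schwarz.

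## III. Linear PCA

We illustrate the known gap between $\mathsf L_r$ and $\mathsf S_r$ on an example that we will need again. Let $Y\sim\mathcal N(0,I_d)$, let $\|\cdot\|=\|\cdot\|_\infty$, and let $r=\lfloor d/L\rfloor$ with $2\le L\le d$.

By the Garnaev–Gluskin theorem [15], there is an $r$-dimensional subspace $S$ such that $|t|\le C\sqrt{\log(ed/r)/r}\,\|t\|_1$ on $S^\perp$. Put $\alpha=\sqrt{2\log L}$. Then
$$\operatorname{dist}(Y,S)=\max_{t\in S^\perp,\ \|t\|_1\le1}\langle t,Y\rangle\le\alpha+C\Big(\frac{\log L}{r}\sum_i(|Y_i|-\alpha)_+^2\Big)^{1/2}.$$
Since $\mathbb E(|Y_1|-\alpha)_+^2\le C/(L\alpha^3)$, we get
$$\mathsf S_r\le\sqrt{2\log L}+C.\tag{3}$$

Now let $\operatorname{rank}A\le d/2$, and let $\Pi$ be the orthogonal projection onto $\ker A$. Jensen's inequality gives $\mathbb E\|Y-AY\|\ge\mathbb E\|\Pi Y\|$. At least $d/3$ diagonal entries of $\Pi$ are at least $1/4$, and each row has at most 64 entries of modulus at least $1/8$. Hence at least $d/192$ rows are pairwise $1/2$-separated. For large $d$, Sudakov's inequality yields
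$$\mathsf L_{\lfloor d/2\rfloor}\ge c\sqrt{\log d}.\tag{4}$$

The classical PCA generator fails too. Its covariance is a projection of rank at most $d/2$, so at least $d/3$ of its coordinates have variance at most $3/4$. The maximum over these coordinates is a discriminator that certifies a loss of at least $c\sqrt{\log d}$ for large $d$.

## IV. Wasserstein GAN

**Theorem 1.** *For every $\varepsilon>0$ there is an integer $C_\varepsilon$ with the following property. For every $d$, every norm on $\mathbb R^d$, every centered Gaussian $Y$ and every $r\ge1$,*
$$\mathsf W_{\lceil(1+\varepsilon)r\rceil}\le C_\varepsilon\,\mathsf S_r,\tag{5}$$
$$\mathsf W_{C_\varepsilon r}\le(\sqrt2+\varepsilon)\,\mathsf U_r\le(\sqrt2+\varepsilon)\,\mathsf S_r.\tag{6}$$

*Remark:* In the example of Section III, (3) and (5) give $\mathsf W_{\lfloor d/2\rfloor}\le C$. By (4), WGAN therefore beats linear PCA of the same rank by a factor of order $\sqrt{\log d}$.

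*Proof.* The argument has three parts:

- (a) A good set $M$ forces the dual ball to have small local Gaussian widths (Lemma 1).
- (b) After $O(r)$ directions are split off, these widths grow slowly with the radius (Lemma 2).
- (c) Under slow growth, a random low-rank sketch of the covariance is close to the original in Wasserstein distance (Lemma 3).

Adding a small independent Gaussian to $Y$ changes $\mathsf W_r,\mathsf S_r,\mathsf U_r$ by arbitrarily little, so we may assume $K_Y\succ0$. Since the norm is arbitrary, a linear change of variables makes $Y=g$. Fix a set $M$ as in the definition of $\mathsf U_r$. If $\mathbb E\operatorname{dist}(g,M)=0$, then $r\ge d$ and there is nothing to prove. Otherwise rescale the norm so that
$$\mathbb E\operatorname{dist}(g,M)=1.\tag{7}$$

**Lemma 1.** *Assume (7). Let $0\prec P\preceq I$, $R>0$, $0<\delta\le1/2$, and $V=PT\cap RB$. Then*
$$w(V)\le\frac{1+\delta}{1-\delta}\Big(1+3R\sqrt{r\log(3/\delta)}\Big).$$
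*If $M$ is a linear subspace, then $V$ is covered by at most $(3/\delta)^r$ sets $V_l+\delta V$, where each $V_l$ is compact and convex and $w(V_l)\le2$.*

*Proof.* See Section IV-A.

**Lemma 2.** *Assume (7). For every $\Lambda\ge1$ there is $0\prec P\preceq I$ such that $m:=\operatorname{rank}(I-P)\le Cr$ and*
$$w(PT\cap RB)\le C\Lambda\max(1,R\sqrt r)^{1/16}\quad\text{for all }R>0.$$
*If $M$ is a linear subspace and $\Lambda$ exceeds a constant depending only on $\varepsilon$, then $m\le(1+\varepsilon/2)r$.*

*Proof.* See Section IV-B.

**Lemma 3.** *Consider any norm, with dual ball $T$, and covariances $K_0\succ0$, $K_1\succeq0$. Let $Z\sim\mathcal N(0,K_0+K_1)$ and $R>0$. For $j\ge0$, put*
$$R_j=2^jR,\qquad T_j=\{t\in T:\operatorname{Var}\langle t,Z\rangle\le R_j^2\},\qquad a_j=\mathbb Eh_{T_j}(Z).$$
*Suppose that $A\ge1$ and $0<\eta\le1$ satisfy, for all $j$,*
$$a_j\le A2^{j/8},\qquad\sup_{t,t'\in T_j}|\langle t,(K_0-K_1)t'\rangle|\le\eta^32^{-3j/4}R_j^2.\tag{8}$$
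*Then $W(\mathcal N(0,K_0),\mathcal N(0,K_1))\le a_0+CA^2\sqrt\eta$.*

*Proof.* See Section IV-C.

Take $P$ from Lemma 2. Let $R>0$, $R_j=2^jR$ and $V_j=PT\cap R_jB$. Suppose that $w(V_j)\le A_02^{j/16}$ for all $j\ge0$, with $A_0\ge1$. We claim that for $\theta,\eta\in(0,1]$ and $A=CA_0/\theta$,
$$\sqrt n\ge\frac{6A}{\eta^3R}\quad\Longrightarrow\quad\mathsf W_{m+n}\le\sqrt2(1+\theta)\,w(V_0)+CA^2\sqrt\eta.\tag{9}$$

*Proof of (9):* Let $\Gamma\in\mathbb R^{d\times n}$ have independent $\mathcal N(0,1/n)$ entries. Let $X\sim\mathcal N(0,I_n)$, with $g,X,\Gamma$ independent. Define
$$\tilde a_j=\mathbb E[h_{V_j}(g+\Gamma X)\mid\Gamma],\qquad e_j=\sup_{t\in V_j}\big||\Gamma^\top t|-|t|\big|.$$
Conditioning on $X$ gives
$$\mathbb E\tilde a_j=w(V_j)\,\mathbb E\sqrt{1+|X|^2/n}\le\sqrt2\,w(V_j).$$
The matrix deviation inequality [16] states that $\mathbb Ee_j\le Cw(V_j)/\sqrt n$ for any bounded symmetric set $V_j$. By Markov's inequality, the two events
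$$\tilde a_0\le\sqrt2(1+\theta)w(V_0),\qquad\sum_j2^{-j/8}(\tilde a_j+\sqrt n\,e_j)\le A$$
have probabilities at least $\theta/2$ and $1-\theta/4$, respectively. Fix $\Gamma$ satisfying both.

We apply Lemma 3 to the norm $h_{PT}=\|P\,\cdot\|$, with $K_0=I$ and $K_1=\Gamma\Gamma^\top$. Its sets $T_j$ lie in $V_j$, so $a_j\le\tilde a_j\le A2^{j/8}$. Also $e_j\le\eta^32^{-7j/8}R_j/6$. The quadratic form $|t|^2-|\Gamma^\top t|^2$ is bounded in modulus by $3e_jR_j$ on $V_j$. By polarization, its bilinear form is bounded there by $6e_jR_j$. Thus (8) holds, and some coupling makes $\mathbb E\|Pg-P\Gamma X\|$ at most the bound in (9).

Add the same independent $\mathcal N(0,I-P^2)$ vector to $Pg$ and to $P\Gamma X$. The first sum is standard Gaussian. The second is a centered Gaussian of rank at most $m+n$. This proves (9).

*Proof of (6):* Assume $\varepsilon\le1/2$. Take $\Lambda=1$, $\theta=\varepsilon$ and $R=\varepsilon/(3\sqrt{r\log(3/\varepsilon)})$. Lemma 2 allows $A_0=C$, and Lemma 1 gives $w(V_0)\le(1+\varepsilon)^2/(1-\varepsilon)$. Choose $\eta=\eta(\varepsilon)$ so that the last term of (9) is at most $\varepsilon$. Then (9) applies with $n=O_\varepsilon(r)$ and gives
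$$\mathsf W_{m+n}\le\sqrt2\,\frac{(1+\varepsilon)^3}{1-\varepsilon}+\varepsilon.$$
Undo the scaling (7), take the infimum over $M$, and rename $\varepsilon$.

*Proof of (5):* Let $M$ be a linear subspace. Choose $\Lambda=\Lambda(\varepsilon)$ so that $m\le(1+\varepsilon/2)r$, and put $n=\lceil(1+\varepsilon)r\rceil-m\ge\varepsilon r/2$. Take $\theta=\eta=1$ and $R=L/\sqrt r$ with $L\ge1$. Lemma 2 allows $A_0=C\Lambda L^{1/16}$. The condition in (9) becomes $\sqrt{n/r}\ge C\Lambda L^{-15/16}$, which holds for a suitable $L=L(\varepsilon)$. The resulting bound depends only on $\varepsilon$. ∎

### A. Proof of Lemma 1

Write the data as $Pg+Z$, where $Z\sim\mathcal N(0,I-P^2)$ is independent of $g$. By (7), some value $z$ satisfies $\mathbb E\operatorname{dist}(Pg+z,M)\le1$. Write $P^{-1}(M-z)=\bigcup_i(y_i+S_i)$, where the $S_i$ are linear subspaces, and put
$$f_i(y)=\min_{x\in y_i+S_i}h_V(y-x)=h_{V\cap S_i^\perp}(y-y_i).$$
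Since $h_V\le\|P\,\cdot\|$, we have $\mathbb E\min_if_i(g)\le1$.

Each $f_i$ is $R$-Lipschitz. Its mean is an even convex function of $y_i$, so it is at least $w(V\cap S_i^\perp)$. Applying (1) to the functions $-f_i$, we find $S=S_i$ with
$$w(V\cap S^\perp)\le1+R\sqrt{2r}.\tag{10}$$
If $M$ is a linear subspace, there is only one index and the bound is 1.

Let $\pi$ be the orthogonal projection onto $S$. By the volumetric bound, $\pi V$ is covered by at most $(3/\delta)^r$ sets $x_l+\delta\pi V$ with $x_l\in\pi V$. Set
$$V_l=(1+\delta)V\cap\pi^{-1}(x_l).$$
For $t\in V$, write $\pi t=x_l+\delta\pi t'$ with $t'\in V$. Then $t-\delta t'\in V_l$, so the sets $V_l+\delta V$ cover $V$. Moreover, $(V_l-V_l)/2\subset(1+\delta)(V\cap S^\perp)$, so $w(V_l)\le(1+\delta)w(V\cap S^\perp)$. This proves the covering claim.

Finally, (1) gives
$$w(V)\le\delta w(V)+(1+\delta)\Big(w(V\cap S^\perp)+R\sqrt{2r\log(3/\delta)}\Big).$$
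Together with (10), this proves the width bound. ∎

### B. Proof of Lemma 2

*Step 1: Choice of $P$.* Let $\lambda=\Lambda/r$. For $Q\succ0$, define the Minkowski sum
$$U(Q)=\sum_{j\ge0}2^{-j/16}U_j(Q),\qquad U_j(Q)=\{t\in T:|Qt|\le2^j/\sqrt r\}.$$
It depends continuously on $Q$ and lies in $C_1T$, where $C_1=\sum_j2^{-j/16}$. The function
$$F_Q(P)=\mathbb Eh_{U(Q)}(Pg)-\lambda\log|\det P|$$
is strictly convex on $\{0\prec P\preceq I\}$. On this set, $F_Q(P)\le F_Q(I)$ implies $P\succeq\gamma I$, where $\gamma=e^{-C_1w(T)/\lambda}$. So $F_Q$ has a unique minimizer there, and this minimizer defines a continuous map from $\{\gamma I\preceq Q\preceq I\}$ to itself. Let $P$ be a fixed point, which exists by Brouwer's theorem. Put $U=U(P)$.

Let $\varphi_j(g)$ be the almost surely unique maximizer of $\langle t,Pg\rangle$ over $U_j(P)$. Put $\varphi=\sum_j2^{-j/16}\varphi_j$ and $N=\mathbb E[P\varphi(g)g^\top]$. The vector $P\varphi$ is the gradient of the convex function $g\mapsto h_U(Pg)$. By Gaussian integration by parts, $N$ is therefore symmetric and positive semidefinite. Also $\operatorname{tr}N=w(PU)$.

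For a general invertible matrix $P'$, the value $F_P(P')$ depends only on $P'P'^\top$. Hence $P$ minimizes $F_P$ among all invertible contractions. For symmetric $E$, the derivative of $F_P(P(I+\tau E))$ at $\tau=0$ is $\operatorname{tr}E(N-\lambda I)$.

Taking $E=-vv^\top$ gives $N\preceq\lambda I$. Next take $E=\Pi$, the orthogonal projection onto the range of $I-P$, which is admissible for small $\tau>0$. This gives $\operatorname{tr}\Pi(N-\lambda I)\ge0$. Consequently,
$$\Pi N=\lambda\Pi,\qquad\lambda m\le\operatorname{tr}N,\qquad\operatorname{tr}N^2\le\lambda\operatorname{tr}N.\tag{11}$$

*Step 2: A nearly linear map into the dual ball.* Bernstein's inequality gives $|q'(0)|\le2\ell\max_{[-1/2,1/2]}|q|$ for polynomials of degree at most $\ell$. By Hahn–Banach, there is a signed measure $\mu_\ell$ on $[-1/2,1/2]$, of total variation at most $2\ell$, such that $\int q\,d\mu_\ell=q'(0)$ for these polynomials.

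Let $O_\rho f(x)=\mathbb Ef(\rho x+\sqrt{1-\rho^2}\,g)$. This averaging operator multiplies the Hermite component of degree $k$ by $\rho^k$. Define
$$\psi_j=\int O_\rho(P\varphi_j)\,d\mu_{j+1}(\rho).$$
Then $\psi_j$ takes values in $2(j+1)PT$ and has the same linear component as $P\varphi_j$. Every other component is multiplied by a number of modulus at most $(j+1)2^{-j}$. Since $|P\varphi_j|\le2^j/\sqrt r$, the sum $\psi=\sum_j2^{-j/16}\psi_j$ satisfies
$$\psi(g)\in C\,PT,\qquad\psi(g)=Ng+\xi(g),\qquad\|\xi\|_{L^2}\le C/\sqrt r,\tag{12}$$
where $\xi$ is orthogonal to all linear functions.

Lemma 1 gives $w(PT\cap RB)\le3+CR\sqrt r$ for every $R$. Apply (2) to $u=\psi/C$ with $R=\|u\|_{L^2}$, and use (11) and (12):
$$\operatorname{tr}N=\mathbb E\langle\psi,g\rangle\le C+C\sqrt r\,\|\psi\|_{L^2}\le C+C\sqrt{\Lambda\operatorname{tr}N}.$$
Thus $w(PU)=\operatorname{tr}N\le C\Lambda$, and (11) gives $m\le Cr$. The width bound follows because $PU$ contains $2^{-j/16}(PT\cap2^jr^{-1/2}B)$ for every $j$.

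*Step 3: The sharper bound on $m$.* Let $M$ be a linear subspace. We may assume $m\ge r$ and $\Lambda\ge2$. Put $V=PT\cap(\Lambda/\sqrt r)B$, so that $w(V)\le C\Lambda$ by Lemma 1.

We have $\|\psi\|_{L^2}\le C\Lambda/\sqrt r$. Hence, with probability at least $1/2$, both $\psi\in CV$ and $|\xi|\le C/\sqrt r$. By (11), $\Pi g=(r/\Lambda)\Pi(\psi-\xi)$. Use the covering in Lemma 1 with $\delta=1/\Lambda$. With probability at least $1/2$, the vector $\Pi g$ lies in one of at most $(3\Lambda)^r$ sets
$$(Cr/\Lambda)\,\Pi\big(V_l+V/\Lambda+B/\sqrt r\big).$$
Each has Gaussian width at most $(Cr/\Lambda)(C+\sqrt{m/r})\le Cm/\Lambda$.

By Urysohn's inequality, a convex set of Gaussian width $w$ in $\mathbb R^m$ has volume at most $(Cw/m)^m$. The density of $\Pi g$ is at most 1, so
$$1/2\le(3\Lambda)^r(C/\Lambda)^m.$$
For large $\Lambda$, this gives $m/r\le\log(6\Lambda)/\log(\Lambda/C)\le1+\varepsilon/2$. ∎

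### C. Proof of Lemma 3

The statement is invariant under linear changes of variables, so assume $K_0+K_1=I$. Then $T_j=T\cap R_jB$ and $a_j=w(T_j)$. The matrix $\Delta=K_0-K_1$ has operator norm at most 1. For $D\succeq0$, write
$$\mathcal E(D)=\operatorname{tr}(D\Delta D\Delta).$$
This function is increasing in the positive semidefinite order.

We will construct a smooth potential $\Phi(\tau,z)\ge\|z\|$. For each of its Hessians we will find a coupling whose quadratic cost is nearly offset by $\partial_\tau\Phi$. A maximum principle then bounds $W$.

*Step 1: A family of regularizers.* For $\sigma,s>0$, define
$$\Psi(y)=\mathbb E\max_{t\in T}\Big\{\langle t,y+\sigma g\rangle-\frac s2|t|^2\Big\},\qquad\Theta(p)=\Psi^*(p)-\frac s2|p|^2,$$
where $\Psi^*$ is the convex conjugate. The maximizer $v(g)$ is the Euclidean projection of $(y+\sigma g)/s$ onto $T$. Let $\mathcal J$ be the Jacobian of the projection at that point. Almost surely, $\mathcal J$ is symmetric and $0\preceq\mathcal J\preceq I$. The function $\Psi$ is smooth, and
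$$p:=\nabla\Psi(y)=\mathbb Ev,\qquad D:=\nabla^2\Psi(y)=s^{-1}\mathbb E\mathcal J=\sigma^{-1}\mathbb E[vg^\top].$$

We have $D\succ0$, because $\mathcal J=I$ in the interior of $T$. We also have $sD\prec I$, because otherwise a component of the projection would have a directional derivative equal to 1 almost everywhere, although it is bounded.

Since $\Psi-h_T$ is bounded, the domain of $\Psi^*$ is $T$. By Legendre duality [17, Theorem 26.5], $y\mapsto p$ is a diffeomorphism onto the interior of $T$, and $|\nabla\Psi^*|\to\infty$ at the boundary. We may thus regard $D$ as a function of $p$, and
$$\nabla^2\Theta(p)=D^{-1}-sI\succ0.\tag{13}$$

Let $u(g)=(v(g)-v(-g))/2$ and $\nu=\|u\|_{L^2}$. Then $u$ is odd, takes values in $T$, and satisfies $\mathbb E[ug^\top]=\sigma D$. The Poincaré inequality and $\mathcal J^2\preceq\mathcal J$ give
$$\nu^2\le\mathbb E|v-p|^2\le(\sigma/s)^2\,\mathbb E\operatorname{tr}\mathcal J=(\sigma/s)\,\mathbb E\langle u,g\rangle.\tag{14}$$
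Taking $t=p$ in the definition of $\Psi$ shows that $\Theta\le0$. Using $\Psi^*(p)=\langle p,y\rangle-\Psi(y)$, we obtain
$$0\le-\Theta(p)=\sigma\mathbb E\langle v,g\rangle-\frac s2\mathbb E|v-p|^2\le\sigma\mathbb E\langle u,g\rangle-\frac s2\nu^2.\tag{15}$$

*Step 2: One regularizer for each scale.* Let $\Theta_j,D_j$ correspond to the parameters
$$\sigma_j=\sqrt\eta\,2^{-j/4},\qquad s_j=3\sigma_jb_j/R_j^2,\qquad\text{where }b_j=A2^{j/8}.$$
By (2) and (14), $(\nu/R_j)^2\le(1+2\nu/R_j)/3$. Hence $\nu\le R_j$ and $\mathbb E\langle u,g\rangle\le3b_j$. Uniformly in $p$, this gives
$$-\Theta_j\le s_jR_j^2=3A\sqrt\eta\,2^{-j/8},\qquad s_j\operatorname{tr}D_j\le9b_j^2/R_j^2.\tag{16}$$
The last bound tends to zero. Fix $J$ such that $s_JD_J\preceq I/2$ for every $p$.

We next show that, uniformly in $p$,
$$\mathcal E(D_j)\le3\eta R_j^2.\tag{17}$$
Let $\rho=\eta2^{-j/4}$. Let $g,g'$ be jointly Gaussian, each standard, with cross-covariance $\rho\Delta$. Since $u/\max(1,|u|/R_j)\in T_j$, assumption (8) and Cauchy–Schwarz give
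$$|\mathbb E\langle u(g),\Delta u(g')\rangle|\le\rho^3R_j^2(1+\nu^2/R_j^2)\le2\rho^3R_j^2.$$

Work in an eigenbasis of $\Delta$, with eigenvalues $\delta_i$. Expand $u$ in orthonormal Hermite polynomials, with vector coefficients $u_\alpha$. Then
$$\mathbb E\langle u(g),\Delta u(g')\rangle=\sum_\alpha\rho^{|\alpha|}\Big(\prod_i\delta_i^{\alpha_i}\Big)\langle u_\alpha,\Delta u_\alpha\rangle.$$
The terms of degree one sum to $\rho\sigma_j^2\mathcal E(D_j)$. Since $u$ is odd, the other terms have total modulus at most $\rho^3\nu^2$. Therefore $\mathcal E(D_j)\le3\rho^2R_j^2/\sigma_j^2$, which is (17).

*Step 3: The potential.* For $\tau\in[0,1]$, let $\Theta_*(\tau,\cdot)$ and $D_*$ correspond to $\sigma^2=\tau+\eta$ and $s=s_*:=1/(\sqrt\eta R^2)$. By (2) and (15),
$$-\Theta_*\le\sigma a_0(1+2\nu/R)-\frac{s_*}2\nu^2\le\sigma a_0+2\sigma^2a_0^2\sqrt\eta\le a_0+CA^2\sqrt\eta.$$
Define
$$\Phi(\tau,z)=\max_{p\in T}\Big\{\langle p,z\rangle-\Theta_*(\tau,p)-\sum_{j=0}^J\Theta_j(p)\Big\}.$$
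The preceding bounds imply
$$\Phi(\tau,z)\ge\|z\|,\qquad\Phi(1,0)\le a_0+CA^2\sqrt\eta.\tag{18}$$

By Step 1, the maximizer $p$ is unique and interior. The implicit function theorem shows that $\Phi$ is smooth, with
$$H:=\nabla_z^2\Phi=\Big(\nabla^2\Theta_*+\sum_j\nabla^2\Theta_j\Big)^{-1}.$$
Write $H_s=(H^{-1}+sI)^{-1}$. At the maximizer $p$, we have
$$H_{s_j}\preceq D_j\ \ (j\le J),\qquad H_{s_*}\preceq D_*,\qquad\partial_\tau\Phi=\tfrac12\operatorname{tr}D_*.\tag{19}$$
The two inequalities follow from (13). The identity follows from the envelope theorem, because the function $\Psi$ that defines $\Theta_*$ solves the heat equation in $\tau$.

*Step 4: A coupling for each Hessian.* We claim that for every $(\tau,z)$ there is a coupling of $Y_0\sim\mathcal N(0,K_0)$ and $Y_1\sim\mathcal N(0,K_1)$ with
$$\beta:=\mathbb E\langle Y_0-Y_1,H(Y_0-Y_1)\rangle\le2\partial_\tau\Phi+C_2A\sqrt\eta,\tag{20}$$
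where $C_2$ is universal.

Put $\Sigma_i=H^{1/2}K_iH^{1/2}$, so that $\Sigma_0+\Sigma_1=H$. Since $\Sigma_0\succ0$, there is $Q\succeq0$ with $Q\Sigma_0Q=\Sigma_1$. Couple the vectors by $H^{1/2}Y_1=QH^{1/2}Y_0$. Then $\beta=\operatorname{tr}\Sigma_0(I-Q)^2$. The symmetric matrix $E=(I-Q)(I+Q)^{-1}$ satisfies
$$\operatorname{tr}E(\Sigma_0-\Sigma_1)=\beta,\qquad\operatorname{tr}E^2H=\operatorname{tr}\Sigma_0E^2(I+Q^2)\le\beta.$$
In an eigenbasis of $H$, with eigenvalues $h_k$, these relations read
$$\sum_{k,l}E_{kl}\sqrt{h_kh_l}\,\Delta_{kl}=\beta,\qquad\sum_{k,l}E_{kl}^2\,\frac{h_k+h_l}2\le\beta.$$
By Cauchy–Schwarz, $\beta\le\sum_{k,l}m_{kl}\Delta_{kl}^2$, where $m_{kl}$ is the harmonic mean of $h_k$ and $h_l$.

Let $\phi_s(x)=(x^{-1}+s)^{-1}$, so that
$$x=\phi_{s_*}(x)+\int_0^{s_*}\phi_s(x)^2\,ds.$$
The number $\phi_s(m_{kl})$ is the harmonic mean of $\phi_s(h_k)$ and $\phi_s(h_l)$. Bound it by their arithmetic mean in the first term and by their geometric mean in the integral. Since $\sum_l\Delta_{kl}^2\le1$, we obtain
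$$\beta\le\operatorname{tr}H_{s_*}+\int_0^{s_*}\mathcal E(H_s)\,ds.$$
By (19), the first term is at most $2\partial_\tau\Phi$. We bound the integral with (16), (17) and (19):

- For $s\ge s_0$, we have $H_s\preceq D_0$. This range contributes at most $3\eta R^2s_*=3\sqrt\eta$.
- For $s_{j+1}\le s\le s_j$ with $j<J$, we have $H_s\preceq(s_j/s)H_{s_j}\preceq5D_j$. This range contributes at most $75\eta s_jR_j^2\le CA\sqrt\eta\,2^{-j/8}$.
- For $s\le s_J$, we have $H_s\preceq(D_J^{-1}-s_JI)^{-1}\preceq2D_J$. This range contributes at most $12\eta s_JR_J^2\le CA\sqrt\eta$.

Summing proves (20).

*Step 5: Bounding the discriminator.* Let $f$ be 1-Lipschitz for $\|\cdot\|$. After mollification, we may assume that $f$ is smooth and that its derivatives of every positive order are bounded. Put $f_i(\tau,y)=\mathbb Ef(y+\sqrt\tau\,Y_i)$, so that $2\partial_\tau f_i=\operatorname{tr}(K_i\nabla^2f_i)$. For $\zeta>0$, let $\kappa=C_2A\sqrt\eta+\zeta d$ and define
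$$F(\tau,y,y')=f_0(\tau,y)-f_1(\tau,y')-\Phi(\tau,y-y')-\kappa\tau-\zeta(|y|^2+|y'|^2).$$
The $f_i$ grow at most linearly, so $F$ attains its maximum on $[0,1]\times\mathbb R^{2d}$.

Suppose a maximum has $\tau>0$. There $\partial_\tau F\ge0$, and the spatial Hessian of $F$ is negative semidefinite. Evaluate this Hessian on the pair $(Y_0,Y_1)$ from Step 4, with $z=y-y'$, and take expectations. This gives
$$2\partial_\tau(f_0-f_1)\le\beta+2\zeta d.$$
By (20), $\partial_\tau F\le C_2A\sqrt\eta/2+\zeta d-\kappa<0$, a contradiction.

The maximum is therefore at $\tau=0$, where $F\le0$ by (18). In particular, $F(1,0,0)\le0$. Letting $\zeta\to0$ yields
$$\mathbb Ef(Y_0)-\mathbb Ef(Y_1)\le\Phi(1,0)+C_2A\sqrt\eta\le a_0+CA^2\sqrt\eta.$$
Kantorovich duality completes the proof. ∎

## V. Sharpness of the Factor $\sqrt2$

The factor $\sqrt2$ arose because our generator adds variance in directions where it cannot follow the data. In the maximum norm, every good linear generator has to do this.

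**Theorem 2.** *Let $Y\sim\mathcal N(0,I_d)$ and $\|\cdot\|=\|\cdot\|_\infty$. For every $\varepsilon>0$, all $L\ge L_0(\varepsilon)$ and all $d\ge d_0(L,\varepsilon)$,*
$$\mathsf W_{\lfloor d/L\rfloor}\ge(2-\varepsilon)\sqrt{\log L}.$$
*Consequently, there are no integer $b$ and constant $\gamma<\sqrt2$ such that $\mathsf W_{br}\le\gamma\,\mathsf S_r$ always holds.*

*Proof.* The consequence follows by applying the lower bound with $L/b$, comparing it with (3), and letting $L\to\infty$.

For the lower bound, fix $\varepsilon<1/4$ and a large $L$. Let $\mathrm Q$ be the standard Gaussian tail function, and put
$$a=(1-2\varepsilon)\sqrt{\log L},\qquad p=\tfrac12\mathrm Q\Big(\frac{a+1}{1-\varepsilon}\Big),\qquad q=\mathrm Q(a).$$
For large $L$, we have $pq\ge L^{-\theta}$ for some $\theta=\theta(\varepsilon)<1$. It suffices to consider $\tilde Y=GX$ with rank at most $d/L$ and loss at most $2\sqrt{\log L}$. Asymptotic notation below refers to $d\to\infty$ with $L$ fixed, uniformly in $G$.

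*Step 1: The generator has many large coordinates.* The discriminators $y\mapsto|y_i|$ show that each $\tilde Y_i$ has variance $O(1)$. Split $\tilde Y=\tilde Y'+\tilde Y''$ into independent parts, where $\tilde Y'$ consists of the top $k=\lceil\log\log d\rceil$ principal components. Then $\mathbb E\|\tilde Y'\|_\infty=O(\sqrt k)$, and the covariance of $\tilde Y''$ has operator norm $O(d/k)$.

Let $\mathcal I$ be the set of coordinates at which $\tilde Y''$ has standard deviation below $1-\varepsilon$. If $|\mathcal I|\ge d/2$, the discriminator $\max_{i\in\mathcal I}|y_i|$ certifies a loss of at least $(\varepsilon-o(1))\sqrt{2\log d}$. This is impossible for large $d$, so $|\mathcal I|<d/2$.

Consider $\sum_i\min\{1,(|\tilde Y_i|-a)_+\}$. Given $\tilde Y'$, its mean is at least $2pd$, because shifting a centered Gaussian can only increase its two-sided tails. Its conditional variance is $O(d^2/k)$ by the Poincaré inequality. Hence, with probability $1-o(1)$, at least $pd$ coordinates of $\tilde Y$ exceed $a$ in modulus.

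*Step 2: Such points are far from the data.* Take a Euclidean net of radius $\sqrt{pqd}/2$ in $\operatorname{range}(G)\cap(2a+2)\sqrt d\,B$, with at most $\exp(Cd\log L/L)$ points. Call a net point $x'$ *heavy* if at least $pd/2$ of its coordinates have modulus at least $a-1$. Call such a coordinate *opposed* if $Y_i$ has the opposite sign and $|Y_i|\ge a$.

By the Chernoff bound, a fixed heavy point has more than $pqd/4$ opposed coordinates, except with probability at most $e^{-pqd/16}$. Since $pq\ge L^{-\theta}$ and $L$ is large, this holds for all heavy points at once with probability $1-o(1)$. We may also assume $|Y|\le2\sqrt d$.

On this event, suppose that $x\in\operatorname{range}(G)$ has at least $pd$ coordinates of modulus above $a$, and that $\|Y-x\|_\infty<2a-2$. Then $|x|\le(2a+2)\sqrt d$. Its nearest net point $x'$ differs from it by more than 1 in at most $pqd/4$ coordinates. So $x'$ is heavy, and some opposed coordinate has $|x_i-x_i'|\le1$. There $|Y_i-x_i|\ge2a-2$, a contradiction.

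The event in Step 1 depends only on $\tilde Y$, and the event in Step 2 only on $Y$. Every coupling therefore has cost at least $(1-o(1))(2a-2)$. Renaming $\varepsilon$ finishes the proof. ∎

## VI. Neural-net-based Generators

**Corollary 1.** *Let $Y$ be centered Gaussian, let the norm be arbitrary, and let $\varepsilon>0$. Let $G$ be a ReLU network with input dimension $k$, $D\ge1$ hidden layers of width $N\ge2$, and an affine output layer. Put $r=\lceil kD\log(N+1)\rceil$. Then, for every distribution of the input $X$,*
$$\mathsf W_{C_\varepsilon r}\le(\sqrt2+\varepsilon)\,W(\mathbb P_Y,\mathbb P_{G(X)}).$$

*Proof.* We count linear pieces as in [18]. Each layer divides each existing piece of $\mathbb R^k$ into at most $\sum_{i\le k}\binom Ni\le(N+1)^k$ pieces. Hence the range of $G$ lies in at most $e^r$ affine subspaces of dimension at most $k\le r$. The loss of $G$ is thus at least $\mathsf U_r$, and (6) applies. ∎

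## VII. Discussion

Since its constants do not depend on $d$, Theorem 1 also holds for centered Gaussian measures on separable Banach spaces. Approximate $Y$ in $L^1$ by a partial sum of its Gaussian series expansion. Then apply the theorem in the finite-dimensional space spanned by $M$ and the support of that sum.

Our results concern the optimal population loss with an unrestricted Lipschitz discriminator. They do not address training algorithms or estimation from samples, and we have not optimized $C_\varepsilon$. We also leave open whether the extra latent dimensions in (5) can be removed entirely, that is, whether $\mathsf W_r\le C\,\mathsf S_r$ always holds.

## VIII. Conclusion

For centered Gaussian data, WGAN with a linear generator competes with the best subspace in every norm. A small fixed fraction of extra latent dimensions gives a constant factor, and a constant multiple gives the sharp factor $\sqrt2+\varepsilon$. This holds even in norms where linear PCA is off by an unbounded factor.
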